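\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Strong Optimal Drift Controls for Path-Dependent Diffusions\\
with Lipschitz Feedback: an Exact Logarithmic Threshold}
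\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} For the drift control of a non-degenerate path-dependent diffusion, BSDEs provide optimal controls and saddle-points in the weak formulation. We determine which moduli of continuity of the terminal cost, in the uniform norm, guarantee that they are adapted to the driving Brownian motion. The other coefficients are continuous, Lipschitz in the path and possibly unbounded, and the drift which optimizes the Hamiltonian is assumed to satisfy a Lipschitz condition. If the terminal cost has a concave modulus $\omega$ with $\int_0^1 r(\ln r)^2\omega(r)^{-2}dr=\infty$, then the closed-loop equation has a unique strong solution. For every other concave modulus we construct a one-dimensional problem in this class which has no optimal control adapted to the noise. The borderline modulus is $r\ln^{3/2}(1/r)$.

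\medskip
\noindent AMS 2020 Classification subjects: 60H10, 93E20, 91A15.

\noindent\emph{Keywords:} Backward stochastic differential equations, Strong solutions, Stochastic control, Zero-sum stochastic differential games, Tsirelson's equation.

\section{Introduction}

In this paper we ask when the optimal control of a path-dependent diffusion can be computed from the noise which drives it. The state and the cost are
\begin{equation}\label{state}
dX_t=f(t,X,u_t)\,dt+\sigma(t,X)\,dW_t,\qquad
J(u)=\E\Big[\int_0^1h(t,X,u_t)\,dt+g(X)\Big],
\end{equation}
where all the coefficients may depend on the past of $X$. The backward stochastic differential equation (BSDE) generated by the Hamiltonian gives an optimal feedback, and Girsanov's theorem gives a weak solution of the closed-loop equation. In this solution $W$ is built from $X$, and it may be impossible to recover $X$ from $W$. So there may be no optimal control in the \emph{strong formulation}, where $W$ is given and $u$ has to be adapted to it. The following is known.

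\smallskip
\noindent\textbf{1)} In the weak formulation no regularity in the path is needed. Existence goes back to Bene\v s \cite{Be}, and the BSDE approach to controls and games to Hamad\`ene and Lepeltier \cite{HL}. Bahlali and El Asri \cite{BE}, whose paper is our starting point, treat unbounded $f$ and $h$ by means of generators of growth $|z|\sqrt{\ln|z|}$. See \cite{FHT} for the later theory of such generators.

\noindent\textbf{2)} In the Markovian case the feedback is a function of $(t,X_t)$. For bounded drifts the theorems of Zvonkin \cite{Zv} and Veretennikov \cite{Ve} then give a strong solution, however irregular the cost is.

\noindent\textbf{3)} Tsirelson \cite{Ts} showed that this fails for path-dependent drifts. His equation leads to control problems with discontinuous data and no strong optimal control, see \cite{WZ}. Equations without strong solutions also arise in the control of martingales \cite{CR}.

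\noindent\textbf{4)} Strong solutions of coupled forward-backward equations are obtained for Lipschitz data by decoupling fields \cite{MWZZ}. Hu, Ren and Touzi \cite{HRT} extend this method to path-dependent data which are Lipschitz for a norm of $L^2$ type. For $f=u$, $\sigma=\mathrm{Id}$ and $h=|u|^2/2$, strong optimal controls are constructed by Lehec \cite{Le} for regular cylindrical costs and by \"Ust\"unel \cite{Us} under a convexity condition. \"Ust\"unel and Zakai \cite{UZ} obtain strong solutions when the Malliavin derivative of the drift has suitable exponential moments.

\smallskip
Our aim is to locate the frontier between 3) and 4). We take the model of \cite{BE}, with unbounded $\sigma$, $f$ and $h$. We assume in addition that these coefficients are continuous and Lipschitz in the path, and that the drift which optimizes the Hamiltonian satisfies the Lipschitz condition (H.3) below. We prove that all such problems whose terminal cost has the concave modulus $\omega$ admit a strong optimal control if and only if
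\begin{equation}\label{test}
\int_0^1\frac{r\,(\ln r)^2}{\omega(r)^2}\,dr=\infty .
\end{equation}
The same test decides whether the saddle-points of the corresponding zero-sum games always give strong solutions. A modulus equal to $r\ln^\gamma(1/r)$ near $0$ satisfies \eqref{test} exactly when $\gamma\le 3/2$. Thus no H\"older exponent below $1$ is enough, while Osgood's condition, which corresponds to $\gamma\le1$, is more than what is needed.

As in \cite{BE}, we compare two solutions through approximations whose Lipschitz constants are logarithmic in the error, but we approximate in the path variable. Up to an error of about $4^{-N}$, the cost is Lipschitz with a constant $\Lambda\approx N^\gamma$. The difference of two closed-loop drifts then satisfies a Volterra inequality whose kernel has Hilbert--Schmidt norm of order $\Lambda$. Gronwall's inequality, or Carleman's inequality as used in \cite{UZ}, amplifies the error by $e^{C\Lambda^2}$, and this cannot go beyond $\gamma=1/2$. Our key estimate shows that the amplification is only $e^{C\Lambda^{2/3}}$. The reason is that the gradient of the cost is a measure in time, of mass at most $\Lambda$, which disjoint intervals have to share. Roughly, an interval of length $\ell$ needs a mass $\ell^{-1/2}$ in order to double the distance between two solutions. So $N$ doublings in unit time require $\Lambda\gtrsim N^{3/2}$.

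Section 2 contains the assumptions and Section 3 the main results. Section 4 solves the BSDE and approximates it by smooth equations. In Section 5 we prove the key estimate and Theorem \ref{main}. Section 6 shows that \eqref{test} is sharp. Section 7 deals with stochastic control and zero-sum games.

\section{Assumptions and formulation of the problem}

The horizon is $1$ and the initial state is $0$. A linear time change and a translation reduce other cases to this one. Let $\CC$ be the space of continuous paths $w:[0,1]\to\R^d$ with $w_0=0$, and let $\|w\|_t=\sup_{s\le t}|w_s|$. Matrices carry the Hilbert--Schmidt norm. A \emph{basis} is a filtered probability space $(\Omega,\F,(\F_t),\PP)$, satisfying the usual conditions, with a $d$-dimensional $(\F_t)$-Brownian motion $W$. The filtration may be larger than that of $W$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:\R_+\to\R_+$ with $\omega(0)=0<\omega(1)$. The function $\Lambda_\omega(s)=2^s\omega(2^{-s})$ is nondecreasing, and the substitution $r=2^{-s}$ shows that \eqref{test} is equivalent to
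\begin{equation}\label{test2}
\sum_{k\ge0}\frac{8^k}{\Lambda_\omega(2^k)^2}=\infty .
\end{equation}
We fix a constant $L$ and use the following assumptions.
\begin{enumerate}
\item[\textbf{(H.1)}] $\sigma:[0,1]\times\CC\to\R^{d\times d}$ is continuous and invertible, $|\sigma(t,0)|\le L$, $|\sigma(t,w)^{-1}|\le L$ and $|\sigma(t,w)-\sigma(t,w')|\le L\|w-w'\|_t$.
\item[\textbf{(H.2)}] $H:[0,1]\times\CC\times\R^d\to\R$ is continuous, $|H(t,0,0)|\le L$ and
\begin{align*}
|H(t,w,p)-H(t,w',p)|&\le L(1+|p|)\|w-w'\|_t,\\
|H(t,w,p)-H(t,w,p')|&\le L(1+\|w\|_t)|p-p'|.
\end{align*}
\item[\textbf{(H.3)}] $b:[0,1]\times\CC\times\R^d\to\R^d$ is Borel and $|b(t,w,p)|\le L(1+\|w\|_t)$. For each $R$ there is $L_R$ such that, whenever $\|w\|_t,\|w'\|_t\le R$,
\[
|b(t,w,p)-b(t,w',p')|\le L_R\big(|p-p'|+(1+|p|+|p'|)\|w-w'\|_t\big).
\]
\item[\textbf{(H.4)}] $g:\CC\to\R$ satisfies $|g(w)-g(w')|\le L\,\omega(\|w-w'\|_1)$, where $\omega$ is a modulus.
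\end{enumerate}
In Section 7, $H$ will be the optimized Hamiltonian and $b$ the optimal drift. Until then we assume no relation between them and no convexity.

\begin{definition}
A continuous adapted process $X$ on a basis is \emph{admissible} if
\[
X_t=\int_0^t\beta_s\,ds+\int_0^t\sigma(s,X)\,dW_s
\]
for a progressive process $\beta$, its \emph{drift}, with $|\beta_t|\le L(1+\|X\|_t)$. A \emph{solution of the BSDE along $X$} is a progressive pair $(Y,p)$ such that $Y$ is continuous, $|Y_t|/(1+\|X\|_t)$ is bounded, $\int_0^1|p_t|^2dt<\infty$ a.s., and
\begin{equation}\label{bsde}
Y_t=g(X)+\int_t^1H(s,X,p_s)\,ds-\int_t^1p_s\cdot dX_s,\qquad t\in[0,1].
\end{equation}
\end{definition}

We always write $Z_t=\sigma(t,X)^\top p_t$. Then \eqref{bsde} takes the usual form $dY_t=-\varphi(t,Z_t)\,dt+Z_t\cdot dW_t$, where the generator is defined by
\begin{equation}\label{phi}
\varphi\big(t,\sigma(t,X)^\top p\big)=H(t,X,p)-p\cdot\beta_t .
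\end{equation}

\section{The main results}

The BSDE itself is well posed for every modulus.

\begin{proposition}\label{weak}
Assume (H.1), (H.2) and (H.4). There are predictable functionals $\sy,\sfp$ on $[0,1]\times\CC$ such that, for every admissible $X$, the pair $(\sy(t,X),\sfp(t,X))$ is the unique solution of \eqref{bsde}.
\end{proposition}

This is a statement of the kind found in \cite{HL,BE}. We include a proof, because the argument of \cite{BE} uses a Gaussian moment of $\|X\|_1$ which need not be finite when $\sigma$ is unbounded. Our subject is the closed-loop equation
\begin{equation}\label{loop}
X_t=\int_0^tb\big(s,X,\sfp(s,X)\big)\,ds+\int_0^t\sigma(s,X)\,dW_s .
\end{equation}
By Proposition \ref{weak}, it is equivalent to the coupled forward-backward system made of \eqref{bsde} and $dX_t=b(t,X,p_t)\,dt+\sigma(t,X)\,dW_t$. A solution is \emph{strong} if it is adapted to the completed filtration of $W$.

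\begin{theorem}\label{main}
Assume (H.1)--(H.4), with a modulus $\omega$ which satisfies \eqref{test}. Then on every basis equation \eqref{loop} has exactly one solution, and this solution is strong.
\end{theorem}

\begin{theorem}\label{sharp}
Let $\omega$ be a modulus which does not satisfy \eqref{test}. Let $d=1$, $\sigma=1$,
\[
H(p)=\min_{|a|\le1}\big(ap+\tfrac12a^2\big),\qquad b(p)=-\max\big(-1,\min(p,1)\big).
\]
There is a bounded $g$ such that (H.1)--(H.4) hold for some $L$ and \eqref{loop} has no strong solution.
\end{theorem}

\begin{remark}
Condition \eqref{test} is necessary for the class of all costs with modulus $\omega$. A particular cost, for instance a Markovian one, may be much rougher and still give a strong solution.
\end{remark}

\section{Preliminary lemmas and proofs}

In this section we assume (H.1), (H.2) and (H.4). Unless stated otherwise, $C$ depends only on $d$, $L$, $|g(0)|$ and $\omega(1)$.

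Let $X$ be admissible with drift $\beta$. Let $\QQ$ be the set of measures whose density with respect to $\PP$ is the stochastic exponential at time $1$ of $\int\sigma(t,X)^{-1}(\tilde\beta_t-\beta_t)\cdot dW_t$, where $\tilde\beta$ is progressive and $|\tilde\beta_t|\le L(1+\|X\|_t)$.

\begin{lemma}\label{stab}
(a) Every $Q\in\QQ$ is a probability equivalent to $\PP$. Each moment of $\|X\|_1$ is bounded uniformly over $\QQ$. For every event $E$ and every $Q\in\QQ$,
\begin{equation}\label{contig}
\PP(E)\ln\frac1{Q(E)}+Q(E)\ln\frac1{\PP(E)}\le C .
\end{equation}
(b) Let $\varsigma\le1$ be a stopping time. For $k=1,2$, suppose that on $[0,\varsigma]$
\[
dY^k_t=-\big(\varphi(t,Z^k_t)+r^k_t\big)dt+Z^k_t\cdot dW_t
\]
and that $(|Y^k_t|+|r^k_t|)/(1+\|X\|_t)^2$ is bounded there. Then for some $Q\in\QQ$,
\[
\max\Big(\frac14\E^Q\sup_{t\le\varsigma}|Y^1_t-Y^2_t|^2,\ \E^Q\!\int_0^\varsigma|Z^1_t-Z^2_t|^2dt\Big)
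\le\E^Q\Big(|Y^1_\varsigma-Y^2_\varsigma|+\int_0^\varsigma|r^1_t-r^2_t|\,dt\Big)^2 .
\]
\end{lemma}

\begin{proof}
(a) Stop the exponential when $|X|$ reaches a given level. Under the resulting probability the coefficients of $X$ have linear growth, so the moments of $\|X\|_1$ are bounded independently of the level. Since $|\sigma^{-1}(\tilde\beta-\beta)|\le C(1+\|X\|_1)$, the relative entropies are bounded too. Hence the stopped exponentials are uniformly integrable, $Q$ is a probability, and the same moment bounds hold under $Q$. The entropies of $Q$ relative to $\PP$ and of $\PP$ relative to $Q$ are then at most $C$. Each term in \eqref{contig} is at most one of these entropies plus $\ln2$.

(b) With $p^k=(\sigma^\top)^{-1}Z^k$, write $H(t,X,p^1_t)-H(t,X,p^2_t)=\tilde\beta_t\cdot(p^1_t-p^2_t)$, where $|\tilde\beta_t|\le L(1+\|X\|_t)$. Under the corresponding $Q$, the process $Y^1-Y^2+\int_0^\cdot(r^1-r^2)\,dt$, stopped at $\varsigma$, is a local martingale with bracket $\int|Z^1-Z^2|^2dt$. By (a) it is a square integrable martingale. It\^o's isometry and Doob's inequality give the result.
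\end{proof}

We now build smooth approximations. If $r>0$ and $\Lambda\ge L\omega(r)/r$, then $\tilde g(w)=\inf_{w'}\{g(w')+\Lambda\|w-w'\|_1\}$ is $\Lambda$-Lipschitz, and by concavity of $\omega$,
\begin{equation}\label{infconv}
|g-\tilde g|\le\eps:=L\omega(r).
\end{equation}
We always take $\Lambda\ge2$ and $r$ so small that $\eps\le1$.

Let $n$ be a large integer, $t_i=i/n$, and let $\Pi_n$ be the projection of $\R^d$ on the ball of radius $n$. For $\bx=(x_1,\dots,x_i)\in(\R^d)^i$, let $w^\bx\in\CC$ be the polygonal path with values $\Pi_nx_j$ at the times $t_j$, constant after $t_i$. We mollify
\[
\sigma(t_i,w^\bx),\qquad H(t_i,w^\bx,\Pi_np),\qquad\text{and, for }i=n,\quad\tilde g(w^\bx)
\]
with a kernel of radius $1/n$ in each of the variables $x_j$ and $p$. This gives functions $\sigma_i(\bx)$, $H_i(\bx,p)$ and $G(\bx)$ which are bounded together with all their derivatives. Let $\partial_j$ be the gradient in $x_j$. The norm dual to $\max_j|x_j|$ is $\sum_j|x_j|$. Therefore, for large $n$,
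\begin{equation}\label{model}
\begin{gathered}
\sum_j|\partial_jG|\le\Lambda,\qquad|\sigma_i^{-1}|+\sum_j|\partial_j\sigma_i|\le C,\qquad\sum_j|\partial_jH_i|\le C(1+|p|),\\
|G|+|\sigma_i|+|H_i(\bx,0)|+|\partial_pH_i|\le C\big(1+\max_j|x_j|\big).
\end{gathered}
\end{equation}
Here and below, $C$ does not depend on $n$ or $\Lambda$. For $t\in[t_i,t_{i+1})$ we put $\sigma^n(t,w)=\sigma_i(w_{t_1},\dots,w_{t_i})$, and we define $H^n(t,w,p)$ and $g^n(w)$ in the same way. If $w^n\to w$ in $\CC$, then for each $t<1$, locally uniformly in $p$,
\begin{equation}\label{conv}
\sigma^n(t,w^n)\to\sigma(t,w),\qquad H^n(t,w^n,p)\to H(t,w,p),\qquad g^n(w^n)\to\tilde g(w).
\end{equation}

Put $U_n(1,\bx,y)=G(\bx)$. For $i=n-1,\dots,0$, let $U_i(t,\bx,y)$ solve, on $[t_i,t_{i+1}]$,
\begin{equation}\label{pde}
\begin{gathered}
\partial_tU_i+\tfrac12\tr\big(\sigma_i\sigma_i^\top(\bx)\nabla^2U_i\big)+H_i(\bx,\nabla U_i)=0,\\
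U_i(t_{i+1},\bx,y)=U_{i+1}\big(t_{i+1},(\bx,y),y\big),
\end{gathered}
\end{equation}
where $\nabla$ is the gradient in $y\in\R^d$. This is a semilinear heat equation with constant coefficients, depending smoothly on the parameter $\bx$. It is classical (iterate Duhamel's formula and differentiate it) that it has a solution which is bounded together with all its derivatives in $(t,\bx,y)$.

Along a continuous process $\hat X$ we put, for $t\in[t_i,t_{i+1})$ and $1\le j\le i$,
\begin{equation}\label{along}
\hat Y_t=U_i,\quad\hat p_t=\nabla U_i,\quad\hat Z_t=\sigma_i^\top\nabla U_i,\quad q_t=\nabla^2U_i\,\sigma_i,\quad M^j_t=\partial_jU_i,
\end{equation}
all evaluated at $(t,\hat X_{t_1},\dots,\hat X_{t_i},\hat X_t)$. At time $1$ we put $\hat Y_1=G$, $\hat p_1=0$ and $M^j_1=\partial_jG$. By \eqref{pde}, $\hat Y$ is continuous, $M^j$ is continuous on $[t_j,1]$, and
\begin{equation}\label{jump}
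\hat p_{t_j-}=\hat p_{t_j}+M^j_{t_j}.
\end{equation}
Suppose that, for a bounded progressive process $\alpha$,
\begin{equation}\label{hatX}
d\hat X_t=\partial_pH^n(t,\hat X,\hat p_t)\,dt+\sigma^n(t,\hat X)\,d\tilde W_t,\qquad\tilde W_t=W_t-\int_0^t\alpha_s\,ds .
\end{equation}
Differentiating \eqref{pde} and applying It\^o's formula, we find on $(t_i,t_{i+1})$
\begin{equation}\label{adjoint}
d\hat p_t=q_t\,d\tilde W_t,\qquad dM^j_t=-\gamma^j_t\,dt+(\nabla\partial_jU_i)\,\sigma_i\,d\tilde W_t,\qquad\gamma^j_t=\partial_jH_i+\tr(q_t^\top\partial_j\sigma_i),
\end{equation}
where the last formula is read for each coordinate of $x_j$.

A \emph{variation from time $s$} consists of bounded $\F_s$-measurable vectors $\xi_{t_j}$, $t_j\le s$, and $\xi_{s+}$, continued for $t>s$ by
\[
d\xi_t=\Sigma_t\,dW_t,\qquad\Sigma_t=\sum_{j\le i}\partial_j\sigma_i\cdot\xi_{t_j}\quad\text{on }[t_i,t_{i+1}).
\]
The time $s$ may be a stopping time. If the initial vectors have norm at most $1$, then by \eqref{model} and Gronwall's lemma each moment of $\sup_t|\xi_t|$ is bounded, independently of $n$, $\Lambda$ and $\hat X$. The derivatives of $\hat Y_t$ and $\hat Z_t$ in the direction $\xi$ are
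\[
D_t=\hat p_t\cdot\xi_t+\sum_{j\le i}M^j_t\cdot\xi_{t_j},\qquad
K_t=\sigma_i^\top\Big(\nabla^2U_i\,\xi_t+\sum_{j\le i}\partial_j\nabla U_i\cdot\xi_{t_j}\Big)+\Sigma_t^\top\hat p_t .
\]
By \eqref{jump}, $D$ is continuous on $(s,1]$. In its It\^o differential the bracket of $\hat p$ and $\xi$ cancels the trace terms of \eqref{adjoint}, so that
\begin{equation}\label{tangent}
dD_t=K_t\cdot d\tilde W_t+\Big(\hat p_t\cdot\Sigma_t\alpha_t-\sum_{j\le i}\partial_jH_i\cdot\xi_{t_j}\Big)dt .
\end{equation}

\begin{lemma}\label{bounds}
We have $|U_i|\le C(1+\max_j|x_j|+|y|)$ and $|\nabla U_i|+\sum_j|\partial_jU_i|\le C\Lambda$.
\end{lemma}

\begin{proof}
Write $H_i(\bx,\nabla U_i)=H_i(\bx,0)+\tilde\beta\cdot\nabla U_i$ with $\tilde\beta=\int_0^1\partial_pH_i(\bx,\lambda\nabla U_i)\,d\lambda$. Then $U_i(s,\bx,y)$ is the expectation of $g^n+\int_s^1H^n(t,\cdot,0)\,dt$ along the process with drift $\tilde\beta$ and diffusion matrix $\sigma^n$ started from $(s,\bx,y)$. The first bound follows from the second line of \eqref{model}.

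Let $m(s)$ be the supremum over $(\bx,y)$ of $|\nabla U_i|+\sum_j|\partial_jU_i|$ at time $s\in(t_i,t_{i+1})$. It is a bounded function. Start \eqref{hatX} from $(s,\bx,y)$ with $\alpha=0$, and take expectations in \eqref{tangent}. Maximizing over the initial unit vectors of the variation gives $m(s)\le C\Lambda+C\int_s^1(1+m(t))\,dt$. We conclude by Gronwall's lemma.
\end{proof}

\begin{lemma}\label{approx}
Let $X$ be admissible with drift $\beta$, and let $dX^n_t=\beta_t\,dt+\sigma^n(t,X^n)\,dW_t$, $X^n_0=0$. Let $Y^n,p^n,Z^n$ be defined by \eqref{along} along $X^n$. Then $\E\|X^n-X\|_1^2\to0$. If $(Y,p)$ solves \eqref{bsde} and $\lambda>\eps$, then
\[
\limsup_{n\to\infty}\PP\big(\|Z^n-Z\|_{L^2[0,1]}>\lambda\big)\le\frac{C}{\ln(\lambda/\eps)} .
\]
\end{lemma}

\begin{proof}
The $\sigma^n$ are uniformly Lipschitz, so $\E\|X^n-X\|_1^2\le C\,\E\int_0^1|\sigma^n-\sigma|^2(t,X)\,dt$. This tends to $0$ by dominated convergence. Let $\varsigma_n=\inf\{t:|X^n_t-X_t|\ge1\}\wedge1$. Then $\PP(\varsigma_n<1)\to0$. By It\^o's formula,
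\[
dY^n_t=-\big(\varphi(t,Z^n_t)+r^n_t\big)dt+Z^n_t\cdot dW_t,\qquad r^n_t=H^n(t,X^n,p^n_t)-p^n_t\cdot\beta_t-\varphi(t,Z^n_t).
\]
By Lemma \ref{bounds}, $|p^n|\le C\Lambda$, and on $[0,\varsigma_n]$ we have $|Y^n_t|\le C(1+\|X\|_t)$ and $|r^n_t|\le C\Lambda(1+\|X\|_t)^2$. By \eqref{conv} and \eqref{phi}, $\int_0^{\varsigma_n}|r^n_t|\,dt\to0$ and $Y^n_1\to\tilde g(X)$ in probability. By Lemma \ref{stab}(a), a sequence which tends to $0$ in probability and is dominated by a polynomial in $\|X\|_1$ tends to $0$ in $L^2(Q)$, uniformly over $\QQ$. In view of \eqref{infconv}, it follows that
\[
\limsup_n\,\sup_{Q\in\QQ}\E^Q\Big(|Y_{\varsigma_n}-Y^n_{\varsigma_n}|+\int_0^{\varsigma_n}|r^n_t|\,dt\Big)^2\le\eps^2 .
\]
Now apply Lemma \ref{stab}(b), Chebyshev's inequality and \eqref{contig}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weak}]
Uniqueness follows from Lemma \ref{stab}(b). For existence, first let $\beta=0$ and work in the filtration of $W$. This is also the filtration of $X$, because $\sigma$ is Lipschitz and invertible.

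Take $\eps_k\to0$ in \eqref{infconv}. By the preceding proof we can choose $n_k$ so that the corresponding objects, now indexed by $k$, satisfy $\PP(\varsigma_k<1)\to0$, $Y^k_1\to g(X)$ in probability, and $\sup_{Q}\E^Q(\int_0^{\varsigma_k}|r^k_t|\,dt)^2\to0$. The bound $|Y^k_t|\le C(1+\|X\|_t)$ on $[0,\varsigma_k]$ is uniform in $k$. Lemma \ref{stab}, with $\varsigma=\varsigma_k\wedge\varsigma_{k'}$, shows that $(Y^k,Z^k)$ is Cauchy in probability in $C[0,1]\times L^2[0,1]$. Its limit gives a solution of \eqref{bsde}, which is represented by predictable functionals $\sy,\sfp$ of $X$.

A general admissible $X$ has zero drift under the equivalent measure $Q\in\QQ$ given by $\tilde\beta=0$. So the same functionals solve \eqref{bsde} along $X$.
\end{proof}

The last lemma replaces Gronwall's inequality.

\begin{lemma}\label{gronwall}
Let $I_0$ be a compact interval. Let $v,e\in L^2(I_0)$ and $\Gamma\in L^2(I_0^2)$ be nonnegative, with $\Gamma(t,s)=0$ for $s\ge t$, and suppose that $v(t)\le e(t)+\int_{I_0}\Gamma(t,s)v(s)\,ds$ a.e. Put $\Gamma_I=\|\Gamma\|_{L^2(I^2)}$. Then
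\[
\|v\|_{L^2(I_0)}\le2\,\|e\|_{L^2(I_0)}\prod_{I:\ \Gamma_I>1/2}(2+2\Gamma_I),
\]
where $I$ runs over the dyadic subintervals of $I_0$, including $I_0$.
\end{lemma}

\begin{proof}
The product has finitely many factors, and we use induction on their number. If $\Gamma_{I_0}\le1/2$, then $\|v\|\le\|e\|+\frac12\|v\|$. Otherwise let $I_1,I_2$ be the left and right halves of $I_0$, and let $R_1,R_2\ge2$ be the constants which the lemma gives for them. Then
\[
\|v\|_{L^2(I_1)}\le R_1\|e\|_{L^2(I_1)},\qquad\|v\|_{L^2(I_2)}\le R_2\big(\|e\|_{L^2(I_2)}+\Gamma_{I_0}\|v\|_{L^2(I_1)}\big).
\]
Hence $\|v\|\le R_1R_2(1+\Gamma_{I_0})\|e\|$, which is the stated bound.
\end{proof}

\section{Estimate between two solutions}

Let $\Xi(t,s)$ be the matrix whose columns are the variations from time $s$ such that $\Xi(t,s)=0$ for $t\le s$ and $\Xi(s+,s)=\mathrm{Id}$. Let $K(t,s)$ be the matrix whose columns are the corresponding vectors $K_t$, with $K(t,s)=0$ for $t\le s$. The key estimate is the following.

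\begin{lemma}\label{key}
Let $(\hat X^\theta)_{\theta\in[0,1]}$ be a measurable family of solutions of \eqref{hatX} started from $0$, with $|\alpha^\theta|\le\bar\alpha$, and let $\bar K=\int_0^1K^\theta d\theta$. Let $\delta>0$ satisfy $8\bar\alpha^2\delta\le1$, and let $\tau\le1-2\delta$ be a stopping time. For each dyadic subinterval $I$ of $[\tau,\tau+\delta]$ put $\kappa_I=\|\bar K\|_{L^2(I^2)}$. Then $\E\|\bar K\|^2_{L^2([0,1]^2)}\le C\Lambda^2$ and, for every $c>0$,
\begin{equation}\label{keyest}
\E\sum_I\ln^+(\kappa_I/c)\le C\big((\delta\Lambda^2)^{1/3}+\ln\Lambda\big).
\end{equation}
Here $C$ may also depend on $\bar\alpha$ and $c$, but not on $n$, $\Lambda$, $\delta$ or $\tau$.
\end{lemma}

\begin{proof}
In Steps 1--3 we fix $\theta$ and omit it. Let $Q$ be the Girsanov measure under which $\tilde W$ is a Brownian motion. Since $|\alpha|\le\bar\alpha$, each moment of $dQ/d\PP$ and of its inverse is bounded.

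\smallskip
\emph{Step 1. Global bounds.} The coefficients of $\hat X$ have linear growth, so the moments of $\|\hat X\|_1$ are bounded. The drift of $\hat Y$ is at most $C(1+\|\hat X\|_t)(1+|\hat p_t|)$ in absolute value. Also $|\hat Y_t|\le C(1+\|\hat X\|_t)$ and $|\hat p|\le C|\hat Z|$. It\^o's formula for $\hat Y^2$ and Young's inequality give
\begin{equation}\label{energy}
\E\int_0^1|\hat p_t|^2dt\le C .
\end{equation}
For a stopping time $s$, \eqref{tangent} and Lemma \ref{bounds} give $\sup_r|\int_s^rK(t,s)^\top d\tilde W_t|\le C\Lambda\sup_t|\Xi(t,s)|$. We apply the Burkholder--Davis--Gundy inequality with exponent $8$ under $Q$, and return to $\PP$ by the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{crude}
\E\Big(\int_s^1|K(t,s)|^2dt\Big)^2\le C\Lambda^4,
\end{equation}
and the first assertion follows.

Put $\mu_j=|M^j_1|+\int_{t_j}^1|\gamma^j_t|\,dt$ and $\mu=\sum_j\mu_j$. By \eqref{adjoint}, \eqref{model} and Lemma \ref{bounds},
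\begin{equation}\label{mass}
|M^j_t|\le\E^Q[\mu_j\mid\F_t]\quad\text{for }t\ge t_j,\qquad\mu\le C\big(\Lambda+\|q\|_{L^2[0,1]}\big).
\end{equation}
It\^o's formula for $|\hat p|^2$, with \eqref{jump} and $\hat p_1=0$, gives
\[
\E^Q\|q\|_{L^2}^2\le C\Lambda\,\E^Q\sum_j|M^j_{t_j}|\le C\Lambda\big(\Lambda+\E^Q\|q\|_{L^2}\big).
\]
Since $q$ is bounded, we deduce that $\E^Q\mu^2\le C\Lambda^2$.

\smallskip
\emph{Step 2. The intervals of one generation share the mass $\mu$.} Fix $m\ge0$, $\ell=2^{-m}\delta$ and $v\in[0,\ell]$. For $1\le k\le2^m$ put $s_k=\tau+k\ell$, $s_0=\tau$, $I_k=[s_{k-1},s_k]$, $r_k=s_k+v$, and
\[
S_k=\sum_{j:\ s_{k-1}<t_j\le r_k}|M^j_{r_k}|\le C\Lambda .
\]
By \eqref{mass}, $S_k\le\E^Q[\nu_k\mid\F_{r_k}]$, where $\nu_k$ is the sum of the $\mu_j$ over the same indices. Each index is used at most twice, so $\sum_k\nu_k\le2\mu$. The dual form of Doob's inequality states that $\|\sum_k\E^Q[\nu_k\mid\F_{r_k}]\|_{L^2(Q)}\le2\|\sum_k\nu_k\|_{L^2(Q)}$. Hence $\E\sum_kS_k\le C\Lambda$. Define
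\[
\fa_k=\sqrt\ell\,(\E S_k+\Lambda\ell),\qquad\fb_k=\E\Big[\int_{I_k}|\hat p_s|^2ds+\ell\,|\hat p_{r_k}|^2\Big].
\]
By the above and \eqref{energy},
\begin{equation}\label{budget}
\sum_k\fa_k\le C\Lambda\sqrt\ell,\qquad\frac1\ell\int_0^\ell\sum_k\fb_k\,dv\le C .
\end{equation}

\smallskip
\emph{Step 3. The martingale attached to one interval.} The points of $I_k$ are the stopping times $s=s_{k-1}+s'$, $s'\in[0,\ell]$. We identify $L^2(I_k)$ with $L^2[0,\ell]$ and denote its norm by $\|\cdot\|$. Put
\[
\mathcal M(s)=\int_s^{r_k}K(t,s)^\top dW_t,\qquad\mathcal R(s)=\int_s^{r_k}K(t,s)^\top\alpha_t\,dt,\qquad\mathcal N=\mathcal M-\mathcal R .
\]
Let $\epsilon(s)=\sup_{s<t\le r_k}|\Xi(t,s)-\mathrm{Id}|$. Since $r_k-s\le2\ell$, we have $\E\,\epsilon(s)^4\le C\ell^2$. We integrate \eqref{tangent} from $s$ to $r_k$. Only the $M^j$ with $s<t_j\le r_k$ appear in $D_{r_k}$, and $|\Xi(t,s)|\le C+\epsilon(s)^2$ for $t\le r_k$. With Lemma \ref{bounds} we obtain
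\[
|\mathcal N(s)|\le C\big(S_k+\Lambda\ell+\Lambda\epsilon(s)^2\big)+C\big(|\hat p_s|+|\hat p_{r_k}|\big).
\]
Let $V$ and $V'$ be the norms in $L^2(I_k)$ of these two terms. Using $S_k\le C\Lambda$ and $\fa_k\ge\Lambda\ell^{3/2}$, we get
\[
\E V\le C\fa_k,\qquad\ell\,\E V^2\le C\Lambda\ell^{3/2}\fa_k\le C\fa_k^2,\qquad\E V'^2\le C\fb_k .
\]
By the Cauchy--Schwarz inequality and It\^o's isometry, $\E\|\mathcal R\|^2\le2\ell\bar\alpha^2\,\E\|\mathcal M\|^2\le\frac14\E\|\mathcal M\|^2$. Hence $\E\|\mathcal M\|^2\le4\E\|\mathcal N\|^2$, and
\[
\E\|\mathcal R\|^2\le C\ell\,\E\|\mathcal N\|^2\le C(\fa_k^2+\fb_k).
\]
Let $\Theta(r)=r^2$ on $[0,1]$ and $\Theta(r)=2r-1$ on $[1,\infty)$. This function is convex and increasing, $\Theta(r)\le\min(r^2,2r)$, and $\Theta(3r)\le9\Theta(r)$. Since $\|\mathcal M\|\le V+V'+\|\mathcal R\|$, we have for all $\lambda>0$
\begin{equation}\label{huber}
\E\,\Theta\big(\|\mathcal M\|/\lambda\big)\le C\big(\fa_k\lambda^{-1}+\fb_k\lambda^{-2}\big).
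\end{equation}
Here we used the linear bound on $\Theta$ for $V$ and the quadratic one for $V'$. For $\mathcal R$ we used the linear bound if $\fa_k^2\ge\fb_k$ and the quadratic one otherwise.

\smallskip
\emph{Step 4. A weak type inequality for the averaged kernel.} We follow the classical stopping argument for square functions, see \cite{Bu}. Let $(N_t)$ be a continuous square integrable martingale with values in a Hilbert space, started from $0$. Let $\varsigma$ be the first time at which $\|N\|=\lambda$. Then
\[
\PP\big(\langle N\rangle_\infty>\lambda^2\big)\le\PP(\varsigma<\infty)+\lambda^{-2}\E\langle N\rangle_\varsigma\le2\lambda^{-2}\E\|N_\varsigma\|^2\le2\,\E\,\Theta\big(\|N_\infty\|/\lambda\big).
\]
Apply this to $N_r=\big(\int_{s_{k-1}}^{r\wedge r_k}\bar K(t,s)^\top dW_t\big)_{s\in I_k}$, $r\ge s_{k-1}$. Its total bracket is at least $\kappa_{I_k}^2$. By the stochastic Fubini theorem its terminal value is $\int_0^1\mathcal M^\theta d\theta$. We use Jensen's inequality and \eqref{huber}, and then average over $v$. This gives
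\[
\PP(\kappa_{I_k}>\lambda)\le C\big(\bar\fa_k\lambda^{-1}+\bar\fb_k\lambda^{-2}\big),
\]
where $\bar\fa_k,\bar\fb_k$ are the averages of $\fa_k,\fb_k$ over $(\theta,v)$. A probability is also at most $1$, so
\begin{equation}\label{onelog}
\E\ln^+(\kappa_{I_k}/c)=\int_c^\infty\PP(\kappa_{I_k}>\lambda)\frac{d\lambda}\lambda\le C\big(\min(\bar\fa_k,\bar\fa_k^{1/2})+\bar\fb_k\big).
\end{equation}

\smallskip
\emph{Step 5. Summation.} Put $\vartheta=\Lambda\sqrt\delta$. By \eqref{budget}, \eqref{onelog} and the Cauchy--Schwarz inequality, the intervals of generation $m$ contribute to \eqref{keyest} at most
\[
C\min\big(\vartheta\,2^{-m/2},\ \vartheta^{1/2}2^{m/4}\big)+C .
\]
Splitting at $2^m=\vartheta^{2/3}$, we see that the sum of these minima over all $m$ is at most $C\vartheta^{2/3}$. So the generations with $2^m\le\Lambda^4$ contribute at most $C(\vartheta^{2/3}+\ln\Lambda)$. For the others we use $\ln^+x\le x^4$ and the bound $\E\kappa_{I_k}^4\le C\ell^2\Lambda^4$, which follows from \eqref{crude}. They contribute at most $C\sum_{2^m>\Lambda^4}2^{-m}\Lambda^4\le C$.
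\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Start from the admissible process with zero drift and apply Lemma \ref{stab}(a) with $\tilde\beta_t=b(t,X,\sfp(t,X))$. This gives a weak solution of \eqref{loop}. By the Yamada--Watanabe theorem \cite[Chapter IX]{RY}, it remains to prove pathwise uniqueness.

Let $X,X'$ be two solutions on the same basis. Denote their drifts by $\beta,\beta'$, and let $Z,Z'$ come from the BSDE along them. Put
\[
\Delta=\beta-\beta',\qquad\phi(t)=\|\Delta\|_{L^2[0,t]},\qquad\tau_N=\inf\{t:\phi(t)\ge2^{-N}\}\wedge1 .
\]
If $\phi(1)=0$ a.s., then $X=X'$ by (H.1). Suppose on the contrary that $\PP(\phi(t^*)>0)\ge4\eps_0$ for some $t^*<1$ and $\eps_0>0$. We shall show that $\phi$ needs an infinite expected time to leave $0$.

\smallskip
\emph{Step 1. Scales.} Put $\Lambda_N=2+L\,4^N\omega(4^{-N})$. Let $\mathcal D$ be the set of powers $N$ of $2$ such that $\Lambda_N\le N^2$. The other powers of $2$ satisfy $N^3/\Lambda_N^2\le1/N$, so \eqref{test2} gives
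\begin{equation}\label{diverge}
\sum_{N\in\mathcal D}\min\big(1,N^3/\Lambda_N^2\big)=\infty .
\end{equation}
Let $N\in\mathcal D$ be large. We use the approximation of Section 4 with $r=4^{-N}$ and $\Lambda=\Lambda_N$, so that $\eps\le N^24^{-N}$.

As in the Markovian proofs of pathwise uniqueness \cite{Ve,GM}, we interpolate between the two solutions. For $\theta\in[0,1]$ let
\[
dX^\theta_t=(\beta'_t+\theta\Delta_t)\,dt+\sigma^n(t,X^\theta)\,dW_t,\qquad X^\theta_0=0,
\]
and define $Z^\theta$, $\Xi^\theta$ and $K^\theta$ along $X^\theta$. By Lemma \ref{approx} we can choose $n=n(N)$ such that
\[
\mathcal E_N:=\|Z-Z^1\|_{L^2}+\|Z'-Z^0\|_{L^2}+\|X-X^1\|_1+\|X'-X^0\|_1
\]
satisfies $\PP(\mathcal E_N>3^{-N})\le C/N$.

\smallskip
\emph{Step 2. Linearization.} The stochastic integral defining $X^\theta$ is a finite sum, so we may differentiate it path by path. We find $\partial_\theta X^\theta_t=\int_0^t\Xi^\theta(t,s)\Delta_s\,ds$. With $\chi_s=\int_0^1\sup_t|\Xi^\theta(t,s)|\,d\theta$, it follows that
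\begin{equation}\label{linear}
Z^1_t-Z^0_t=\int_0^t\bar K(t,s)\Delta_s\,ds,\qquad\sup_\theta\|X^\theta-X^0\|_t\le\int_0^t\chi_s|\Delta_s|\,ds .
\end{equation}
In particular $\E\sup_\theta\|X^\theta\|_1\le C$. Let
\[
\rho=\inf\big\{t:\|X\|_t+\|X'\|_t+\sup\nolimits_\theta\|X^\theta\|_t\ge R\big\}\wedge1 .
\]
After time $\rho$ we redefine each $X^\theta$ so that it follows \eqref{hatX} with $\alpha=0$, and we redefine $\bar K$ and $\chi$ accordingly. Nothing changes on $\{\rho=1\}$. The new processes solve \eqref{hatX} on $[0,1]$, with $\alpha^\theta=(\sigma^n)^{-1}(\partial_pH^n-\beta'-\theta\Delta)$ before $\rho$. Thus $|\alpha^\theta|\le\bar\alpha:=C(1+R)$.

Put $\zeta_t=1+|Z_t|+|Z'_t|$. We have $\E\chi_s^4\le C$, uniformly in $N$ and $R$. So we can fix $R$, independently of $N$, such that
\[
A_N=\{\rho=1,\ \|\zeta\|_{L^2}\le R,\ \|\chi\|_{L^4}\le R\}
\]
has probability at least $1-\eps_0$. On $A_N$, (H.1) and (H.3) give $|\Delta_t|\le C_0(|Z_t-Z'_t|+\zeta_t\|X-X'\|_t)$, with $C_0$ independent of $N$. By \eqref{linear}, on $A_N$,
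\begin{equation}\label{volterra}
|\Delta_t|\le e_t+\int_0^t\Gamma(t,s)|\Delta_s|\,ds,\qquad\Gamma(t,s)=C_0\big(|\bar K(t,s)|+\zeta_t\chi_s\big)\mathbf 1_{\{s<t\}},
\end{equation}
where $\|e\|_{L^2}\le C_0(1+R)\,\mathcal E_N$.

\smallskip
\emph{Step 3. The time needed to go from $4^{-N}$ to $2^{-N}$.} Let $\eta>0$ satisfy $2\eta\le1-t^*$, $8\bar\alpha^2\eta\le1$ and $C_0R^2\eta^{1/4}\le1/4$. We apply Lemma \ref{key} with
\[
\tau=\tau_{2N}\wedge t^*,\qquad\delta=\delta_N:=\eta\min\big(1,N^3/\Lambda_N^2\big),\qquad c=1/(12C_0).
\]
The variable $T_N=\sum_I\ln^+(12C_0\kappa_I)$ has expectation at most $C_1(\eta^{1/3}N+\ln N)$, with $C_1$ independent of $\eta$ and $N$. We fix $\eta$ so small that, in addition, $C_1\eta^{1/3}\le\eps_0\ln(4/3)$. By Markov's inequality, for large $N$ the event
\[
E_N=A_N\cap\big\{\phi(t^*)\ge4^{-N},\ \ \mathcal E_N\le3^{-N},\ \ \|\bar K\|_{L^2([0,1]^2)}\le N^3,\ \ e^{T_N}\le(4/3)^N\big\}
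\]
has probability at least $\eps_0$.

We now argue on $E_N$, with constants independent of $N$. There $\tau=\tau_{2N}$ and $\phi(\tau)=4^{-N}$. For $t\in[\tau,\tau+\delta]$ we move the part $s\le\tau$ of the integral in \eqref{volterra} into $e$. The new error term has $L^2$ norm at most $C(3^{-N}+N^34^{-N})\le C3^{-N}$.

For a dyadic $I\subset[\tau,\tau+\delta]$ we have $\Gamma_I\le C_0\kappa_I+C_0R^2\delta^{1/4}\le C_0\kappa_I+1/4$. So $\Gamma_I>1/2$ implies $C_0\kappa_I>1/4$, and then $2+2\Gamma_I\le12C_0\kappa_I$. Lemma \ref{gronwall} gives, for large $N$,
\[
\phi(\tau+\delta)\le4^{-N}+C3^{-N}e^{T_N}\le4^{-N}+C(4/9)^N<2^{-N}.
\]
Therefore $\tau_N-\tau_{2N}\ge\delta_N$ on $E_N$, and $\E(\tau_N-\tau_{2N})\ge\eps_0\delta_N$ for all large $N\in\mathcal D$. But the differences $\tau_N-\tau_{2N}$ are nonnegative, and their sum over the powers of $2$ is at most $1$. This contradicts \eqref{diverge}.
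\end{proof}

\section{Sharpness of the integral test}

\begin{proof}[Proof of Theorem \ref{sharp}]
As in \cite{Ts}, we use intervals accumulating at time $0$, the drift on each of them being an oscillating function of the preceding increment. To respect the modulus $\omega$, each step may expand distances by a bounded factor only. We follow this expansion through a negative moment of the distance, a device from the theory of stochastic flows \cite{BS}.

\smallskip
\emph{Step 1. The intervals.} By assumption the numbers $a_k=8^k/\Lambda_\omega(2^k)^2$ are summable. So are $a'_k=\sum_{i\ge0}2^{-|k-i|}a_i$, which satisfy $a'_k\ge a_k$ and $a'_{k+1}\le2a'_k$. Put $\delta_j=2^{-k}a'_k$ for $2^k\le j<2^{k+1}$. Then $\sum_j\delta_j<\infty$ and $\delta_j\ge a_0/j^2$. The numbers $(8^k/a'_k)^{1/2}$ at least double at each step. So for $2^k\le n<2^{k+1}$,
\begin{equation}\label{lipsum}
\sum_{j\le n}\delta_j^{-1/2}\le\sum_{i\le k}(8^i/a'_i)^{1/2}\le2\,(8^k/a_k)^{1/2}\le2\Lambda_\omega(n).
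\end{equation}
Put $s_j=2\sum_{i\ge j}\delta_i$. Fix $j_0\ge2$ such that $s_{j_0}\le1$ and $2^{1-j}\delta_j^{-1/2}\le1$ for all $j\ge j_0$. Let $\zeta_j(w)$ and $\xi_j(w)$ be the increments of $w$ over the first and the second half of $[s_{j+1},s_j]$, divided by $\sqrt{\delta_j}$.

\smallskip
\emph{Step 2. The cost.} Let $\psi=\arctan$, let $\Phi$ be the standard normal distribution function, and let $D\ge1$ be a constant to be chosen below. Define
\[
c_j=2^{-j}\sin\big(D\,2^{j+1}\Phi(\zeta_j)\,\psi(\xi_{j+1})\big),\qquad g=-\sum_{j\ge j_0}\ln\big(1+c_j\psi(\xi_j)\big).
\]
Note that $|c_j\psi|\le1/2$. The $j$-th term of $g$ is bounded by $C2^{-j}$, and its Lipschitz constant is at most $CD(\delta_j^{-1/2}+\delta_{j+1}^{-1/2})$. Suppose that $r=\|w-w'\|_1\in(2^{-n-1},2^{-n}]$. We use the Lipschitz bound for $j<n$ and the uniform bound for $j\ge n$. By \eqref{lipsum},
\[
|g(w)-g(w')|\le CD\,r\Lambda_\omega(n)+C2^{-n}\le C'\omega(r).
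\]
Since $g$ is bounded, (H.4) follows. Assumptions (H.1)--(H.3) clearly hold.

\smallskip
\emph{Step 3. The closed-loop equation.} For $\theta\in[0,1]$ and $|c|\le1/4$ put
\[
\Psi(\theta,y)=\E\,\psi(y+W_{1-\theta}),\qquad v(c,\theta,y)=\frac{c\,\partial_y\Psi(\theta,y)}{1+c\,\Psi(\theta,y)} .
\]
Since $\Psi(0,0)=0$, each factor of $e^{-g(W)}$ has conditional mean $1$ given the earlier increments. Hence $Y_t=-\ln\E[e^{-g(W)}\mid\F_t]$ is bounded, $Y_0=0$, and $dY_t=\frac12\sfp(t,W)^2dt+\sfp(t,W)\,dW_t$ for the following functional $\sfp$. On the second half $[s,s+\delta_j]$ of $[s_{j+1},s_j]$, $j\ge j_0$,
\[
\sfp(s+\theta\delta_j,w)=-\delta_j^{-1/2}\,v\big(c_j(w),\theta,\delta_j^{-1/2}(w_{s+\theta\delta_j}-w_s)\big),
\]
and $\sfp=0$ elsewhere. As $|v|\le2|c|$, we have $|\sfp|\le1$. So $H(\sfp)=-\sfp^2/2$ and $b(\sfp)=-\sfp$, and $\sfp$ is the functional of Proposition \ref{weak}.

Let $X$ solve \eqref{loop}. By Girsanov's theorem its law has the bounded density $e^{-g}$ with respect to Wiener measure. Moreover
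\[
\zeta_j(X)=\zeta_j(W),\qquad\xi_j(X)=F\big(c_j(X),W^j\big).
\]
Here $W^j_\theta=\delta_j^{-1/2}(W_{s+\theta\delta_j}-W_s)$, and $F(c,w)$ is the value at time $1$ of the solution of $y_\theta=w_\theta+\int_0^\theta v(c,r,y_r)\,dr$. The functions $v$ and $\partial_yv$ are bounded. By Jensen's inequality $\partial_y\Psi\ge1/(2+y^2)$, so that $\partial_cv=\partial_y\Psi/(1+c\Psi)^2\ge\frac49(2+y^2)^{-1}$. Differentiating the equation for $y$ with respect to $c$, we obtain an absolute constant $c_*>0$ such that
\begin{equation}\label{expand}
|\psi(F(c,w))-\psi(F(c',w))|\ge V(w)\,|c-c'|,\qquad V(w)=c_*(1+\|w\|_1)^{-4}.
\end{equation}

\smallskip
\emph{Step 4. No solution is strong.} Let $U$ be uniform on $[0,1]$. For all real $y$ and $z\ne0$ we have $\E|\cos Uy|^{-1/2}\le C$ and $\E|\sin Uz|^{-1/2}\le C(1+|z|^{-1/2})$. Writing a difference of sines as a product and using the Cauchy--Schwarz inequality, we find an absolute constant $C_*$ such that
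\begin{equation}\label{sines}
\E\,|\sin Ux-\sin Ux'|^{-1/4}\le C_*\big(1+|x-x'|^{-1/4}\big).
\end{equation}
Choose $D$ so that $C_*D^{-1/4}\,\E\,V(W)^{-1/4}\le1/2$.

Suppose that $X=\mathcal X(W)$ is a strong solution. Given $n>j_0$, let $W'$ be a Brownian motion whose restriction to $[0,s_{n+1}]$ is independent of $W$, and which has the same increments as $W$ after $s_{n+1}$. Then $X'=\mathcal X(W')$ solves the equation driven by $W'$. For $j_0\le j\le n$ put
\[
m_j=\E\,\big|2^j\big(c_j(X)-c_j(X')\big)\big|^{-1/4}.
\]
The uniform variable $\Phi(\zeta_j)$ is the same for $X$ and $X'$, and it is independent of both paths up to time $s_{j+1}$. By \eqref{sines},
\[
m_j\le C_*+C_*\,\E\,\big|D\,2^{j+1}\big(\psi(\xi_{j+1}(X))-\psi(\xi_{j+1}(X'))\big)\big|^{-1/4}.
\]
For $j=n$ the two values of $\psi$ are independent, and their densities are bounded uniformly in $n$. Hence $m_n\le C$. For $j<n$ the noise $W^{j+1}$ is common to $X$ and $X'$ and is independent of $(c_{j+1}(X),c_{j+1}(X'))$. So \eqref{expand} gives $m_j\le C_*+m_{j+1}/2$. It follows that $m_{j_0}$ is bounded uniformly in $n$.

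On the other hand, $\E|c_{j_0}(X)-c_{j_0}(X')|^2$ is twice the expected conditional variance of $c_{j_0}(X)$ given the increments of $W$ after $s_{n+1}$. These $\sigma$-fields increase to $\sigma(W)$, so this quantity tends to $0$ by martingale convergence. Hence $m_{j_0}\to\infty$ as $n\to\infty$, a contradiction.
\end{proof}

\section{Application to stochastic control and games}

In this section $\sigma$ satisfies (H.1) and $g$ satisfies (H.4). We increase $L$ when necessary.

\subsection{Stochastic control of diffusions}

Let $A$ be a compact metric space. We assume the following.
\begin{enumerate}
\item[\textbf{(C.1)}] $f:[0,1]\times\CC\times A\to\R^d$ and $h:[0,1]\times\CC\times A\to\R$ are continuous. For each $(t,a)$ they are $L$-Lipschitz in $w$ for $\|\cdot\|_t$.
\item[\textbf{(C.2)}] The function $a\mapsto p\cdot f(t,w,a)+h(t,w,a)$ has a Borel non-anticipative minimizer $\hat a(t,w,p)$ such that $b(t,w,p)=f(t,w,\hat a(t,w,p))$ satisfies (H.3).
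\end{enumerate}
By (C.1), $f$ and $h$ have linear growth and $H=\min_a(p\cdot f+h)$ satisfies (H.2). For example, let $A\subset\R^k$ be compact and convex, $f=f_0(t,w)+f_1(t,w)a$ and $h=h_0(t,w)+|a|^2/2$, where $f_0,f_1,h_0$ are continuous and uniformly Lipschitz in $w$. Then $\hat a$ is the projection of $-f_1^\top p$ on $A$, and both assumptions hold.

A \emph{control} is a progressive $A$-valued process $u$ on a basis. Its state $X^u$ and its cost $J(u)$ are given by \eqref{state}. The control is \emph{strong} if it is adapted to the completed filtration of $W$.

\begin{theorem}\label{control}
Let $\omega$ be a modulus.

(i) Assume \eqref{test}, (H.1), (H.4), (C.1) and (C.2), and let $X$ solve \eqref{loop}. Then $u^*_t=\hat a(t,X,\sfp(t,X))$ is a strong control, and $J(u^*)=\sy(0,0)\le J(u)$ for every control $u$ on every basis. If the minimizer in (C.2) is always unique, then on each basis $u^*$ is the only optimal control.

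(ii) If \eqref{test} fails, there is a bounded $g$ satisfying (H.4) such that, for $d=1$, $\sigma=1$, $A=[-1,1]$, $f=a$ and $h=a^2/2$, the infimum of $J$ over strong controls is not attained.
\end{theorem}

\begin{proof}
For any control $u$ the process $X^u$ is admissible. Put $p_t=\sfp(t,X^u)$. By Proposition \ref{weak}, the drift of $\sy(t,X^u)+\int_0^th(s,X^u,u_s)\,ds$ is the nonnegative integrand below. This process is dominated by $C(1+\|X^u\|_1)$, so localization gives
\begin{equation}\label{verif}
J(u)-\sy(0,0)=\E\int_0^1\big(p_t\cdot f(t,X^u,u_t)+h(t,X^u,u_t)-H(t,X^u,p_t)\big)\,dt\ge0 .
\end{equation}

(i) By Theorem \ref{main}, $u^*$ is strong. We have $X^{u^*}=X$, so the integrand in \eqref{verif} vanishes for $u^*$. If the minimizer is unique and $u$ is optimal, then $u_t=\hat a(t,X^u,p_t)$ a.e. Thus $X^u$ solves \eqref{loop}, so that $X^u=X$ and $u=u^*$ a.e.

(ii) Take $g$ from Section 6. Then \eqref{verif} reads $J(u)=\frac12\E\int_0^1|u_t+\sfp(t,X^u)|^2dt$. Let $u$ vanish before $s_n$ and follow the feedback $-\sfp$ afterwards. The state is then obtained by solving finitely many ordinary differential equations, so $u$ is strong, and $J(u)\le s_n/2$. Hence the infimum is $0$. A strong control with $J(u)=0$ would give a strong solution of \eqref{loop}, and there is none.
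\end{proof}

\begin{remark}
Assumption (C.2) cannot simply be dropped, even when $g=0$. The following is Tsirelson's example in the form of a control problem. Take $d=1$, $\sigma=1$, $A=[-1,1]$ and $f=a$. For $j\ge1$ let $\Delta_jw$ be the increment of $w$ over $[2^{-j},2^{1-j}]$. On this interval put
\[
S(t,w)=(t-2^{-j})(2^{1-j}-t)\sin(2^j\pi\Delta_{j+1}w),\qquad h=|S|-aS .
\]
Then (C.1) holds, and the infimum over strong controls is $0$, as in (ii). A control of zero cost equals $u_j=\sgn S(t,X^u)$ on the $j$-th interval. Hence $u_j=\eps_ju_{j+1}$, where $\eps_j=\sgn\cos(2^j\pi\Delta_{j+1}W)$ is independent of $u_{j+1}$. Since $\E\eps_j\to0$, every $u_j$ has mean $0$. So for each $n$ the sign $u_1=\eps_1\cdots\eps_{n-1}u_n$ has conditional mean $0$ given the increments of $W$ after $2^{-n}$. It is therefore not a function of $W$.
\end{remark}

\subsection{Stochastic zero-sum differential games}

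Let $A=A_1\times A_2$ be a product of compact metric spaces, and assume (C.1). The first player minimizes $J$ and the second maximizes it. We replace (C.2) by Isaacs' condition in the following form.
\begin{enumerate}
\item[\textbf{(C.3)}] The function $(a_1,a_2)\mapsto p\cdot f(t,w,a_1,a_2)+h(t,w,a_1,a_2)$ has a Borel non-anticipative saddle-point $(\hat a_1,\hat a_2)(t,w,p)$ such that $b=f(t,w,\hat a_1,\hat a_2)$ satisfies (H.3).
\end{enumerate}
The saddle value $H=\min_{a_1}\max_{a_2}(p\cdot f+h)$ satisfies (H.2). As in \cite{HL,BE}, strategies are predictable functionals $u(t,w)\in A_1$ and $v(t,w)\in A_2$ of the state. The payoff $J(u,v)$ is computed on the weak solution of the state equation given by Girsanov's theorem. Put
\[
u^*(t,w)=\hat a_1(t,w,\sfp(t,w)),\qquad v^*(t,w)=\hat a_2(t,w,\sfp(t,w)).
\]

\begin{theorem}
Assume (H.1), (H.4), (C.1) and (C.3). Then $(u^*,v^*)$ is a saddle-point, with value $\sy(0,0)$. If $\omega$ satisfies \eqref{test}, the state equation under $(u^*,v^*)$ has a unique solution on every basis, and the state and both players' actions are adapted to the filtration of $W$. If $\omega$ does not satisfy \eqref{test}, there is a game satisfying these assumptions in which no saddle-point gives a strong solution of the state equation.
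\end{theorem}

\begin{proof}
The identity in \eqref{verif} holds for every pair of strategies. Its integrand is nonnegative for $(u,v^*)$ and nonpositive for $(u^*,v)$. Hence $J(u^*,v)\le\sy(0,0)=J(u^*,v^*)\le J(u,v^*)$. The state equation under $(u^*,v^*)$ is \eqref{loop}, so Theorem \ref{main} applies. For the last assertion take the problem of Theorem \ref{control}(ii), with $A_2$ reduced to one point.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BE} K. Bahlali and B. El Asri, Stochastic optimal control and BSDEs with logarithmic growth, \emph{Bull. Sci. Math.} 136 (2012), 617--637.
\bibitem{BS} P. H. Baxendale and D. W. Stroock, Large deviations and stochastic flows of diffeomorphisms, \emph{Probab. Theory Related Fields} 80 (1988), 169--215.
\bibitem{Be} V. E. Bene\v s, Existence of optimal stochastic control laws, \emph{SIAM J. Control} 9 (1971), 446--472.
\bibitem{Bu} D. L. Burkholder, Distribution function inequalities for martingales, \emph{Ann. Probab.} 1 (1973), 19--42.
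\bibitem{CR} A. M. G. Cox and B. A. Robinson, SDEs with no strong solution arising from a problem of stochastic control, arXiv:2205.02519.
\bibitem{FHT} S. Fan, Y. Hu and S. Tang, 1D nonlinear backward stochastic differential equations: a unified theory and applications, arXiv:2309.06233.
\bibitem{GM} I. Gy\"ongy and T. Mart\'inez, On stochastic differential equations with locally unbounded drift, \emph{Czechoslovak Math. J.} 51 (2001), 763--783.
\bibitem{HL} S. Hamad\`ene and J.-P. Lepeltier, Backward equations, stochastic control and zero-sum stochastic differential games, \emph{Stochastics Stochastics Rep.} 54 (1995), 221--231.
\bibitem{HRT} K. Hu, Z. Ren and N. Touzi, On path-dependent multidimensional forward-backward SDEs, arXiv:2201.05016.
\bibitem{Le} J. Lehec, Representation formula for the entropy and functional inequalities, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013), 885--899.
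\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, \emph{Ann. Appl. Probab.} 25 (2015), 2168--2214.
\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, \emph{Theory Probab. Appl.} 20 (1975), 416--418.
\bibitem{Us} A. S. \"Ust\"unel, Variational calculation of Laplace transforms via entropy on Wiener space and some applications, arXiv:1402.6576.
\bibitem{UZ} A. S. \"Ust\"unel and M. Zakai, Sufficient conditions for the invertibility of adapted perturbations of identity on the Wiener space, arXiv:math/0605433.
\bibitem{Ve} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, \emph{Math. USSR Sb.} 39 (1981), 387--403.
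\bibitem{WZ} H. Wang and J. Zhang, Forward backward SDEs in weak formulation, \emph{Math. Control Relat. Fields} 8 (2018), 1021--1049.
\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR Sb.} 22 (1974), 129--149.
\end{thebibliography}

\end{document}
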